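# THE LAW OF LARGE NUMBERS FOR SET-INDEXED SUMS WITH UNEVEN SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Giné–Zinn law of large numbers for set-indexed sums of centered i.i.d. variables is studied without the assumption that the grid cells have comparable masses. When the largest cell mass tends to zero, the weak law is equivalent to the vanishing of a weighted entropy. For a fixed atomless smoothing measure with bounded density near the origin, the weak law implies the strong law for all integrable variables if and only if the measure is dominated by a dilation invariant measure that is locally finite off the origin. For the same measures, exact criteria are given for higher moments. Without the restriction at the origin, the variables for which domination always suffices are exactly those in $L\log\log L$.

*AMS subject classifications.* Primary 60F15; secondary 60G50.

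*Key words and phrases.* Partial sum processes, singular measures, weighted entropy, counting function.

## 1. Introduction

Let $X$ and $X_j$, $j\in\mathbb N^d$, be i.i.d. real random variables with $0<E|X|<\infty$ and $EX=0$. Write $Q=(0,1]^d$, $|x|=\max_k|x_k|$ and $C_j=\prod_k(j_k-1,j_k]$. The sets $I_{nj}=C_j/n$, $|j|\le n$, are the *cells of order $n$*. Given Borel probability measures $\lambda_n$ on $Q$ and a nonempty class $\mathcal A$ of Borel subsets of $Q$, put

$$S_n(X,A)=\sum_{|j|\le n}X_j\lambda_n(A\cap I_{nj}),\qquad \|S_n(X)\|_{\mathcal A}=\sup_{A\in\mathcal A}|S_n(X,A)|.\tag{1}$$

Let $w_{nj}=\lambda_n(I_{nj})$, which is $0$ for $|j|>n$, and let $m_n=\max_jw_{nj}$.

Following Bass and Pyke [2], Giné and Zinn [9] studied (1) under the condition

$$c_1n^{-d}\le w_{nj}\le c_2n^{-d}.\tag{2}$$

They showed that, whatever the law of $X$, convergence of $\|S_n(X)\|_{\mathcal A}$ to zero is the same almost surely as in probability. It holds exactly when certain metric entropies of $\mathcal A$ are $o(n^d)$. Condition (2) rules out smoothing by arc length, by a fractal measure, or by an unbounded density. We ask which smoothing measures admit such a theorem.

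For the weak law, $m_n\to0$ is enough, provided that the entropy is modified. The cells must be read in order of decreasing mass, and the information in each cell weighted by its mass (Theorem 1). Neither covering numbers nor shattering can serve instead (Remark 1).

For the strong law we take $\lambda_n=\mu$, a fixed atomless measure, as in Corollary 3 of [9]. The answer now depends on how $\mu$ lies relative to the rays from the origin. Let $\Sigma=\{\theta\in Q:|\theta|=1\}$, and consider the condition that, for some finite measure $\sigma$ on $\Sigma$,

$$\mu\le\nu_\sigma,\qquad\text{where }\ \nu_\sigma(B)=\int_\Sigma\int_0^\infty 1_B(r\theta)\,\frac{dr}{r}\,\sigma(d\theta).\tag{3}$$

Suppose that the upper bound in (2) is kept near the origin only. That is, with $\lambda$ denoting Lebesgue measure, suppose that

$$\mu\le c\lambda\ \text{ on }(0,a]^d\quad\text{for some }0<a<1,\ c<\infty.\tag{4}$$

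Then *the weak law implies the strong law for all integrable $X$ and all $\mathcal A$ if and only if (3) holds* (Theorem 4). For example, length on a compact segment in $Q$ requires only a first moment if the segment points at the origin. If it does not, a finite variance is necessary and sufficient.

Under (4), higher moments are governed by

$$u_j=\sup_nw_{nj},\qquad N(t)=\#\{j:u_j>1/t\}.\tag{5}$$

For $\Phi(t)=t^p$, $p\ge1$, and other regular $\Phi$, the moment condition $E\Phi(|X|)<\infty$ suffices if and only if $N(t)=O(\Phi(t))$ (Theorem 3). Bounded variables have a criterion of their own, which does not need (4) (Theorem 2). Finally, the origin is a real exception. Without (4), a given $X$ obeys the strong law for all $\mu$ satisfying (3) if and only if it belongs to $L\log\log L$ (Theorem 5).

Counting functions such as $N$ were introduced by Jamison, Orey and Pruitt [12] for weights of the form $a_j/\sum_{i\le n}a_i$; see also [5]. The weights $w_{nj}$ are not of that form, and Theorem 5 shows that the analogue of their theorem can fail for them. For triangular arrays there are sufficient conditions on the size of the rows [10, 14, 19], and exact results for particular methods such as Cesàro means [4, 6]. Row sizes cannot distinguish the two segments above. For the weak law, the case of equal weights is quantified in [18]. The chaining theorem of Bednorz and Latała [3] describes arbitrary Rademacher averages, whereas Theorem 1 gives a criterion that is checked one scale at a time.

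We now define the entropy. Fix $n$, and list the cells of positive mass as $I_1,\dots,I_M$, with masses $w_1\ge\dots\ge w_M$. Ties are broken arbitrarily. Let

$$T_n=\{(\lambda_n(A\cap I_i)/w_i)_{i\le M}:A\in\mathcal A\}\subset[0,1]^M.$$

For a finite set $F\subset[0,1]^M$, put

$$h(F)=\max_\xi\sum_{i\le M}w_iH(\xi_i\mid\xi_1,\dots,\xi_{i-1}),\tag{6}$$

where $H$ is Shannon entropy and $\xi$ ranges over the $F$-valued random vectors. Maximizing over the law of $\xi_1$ gives the recursion $h(F)=w_1\ln\sum_b\exp(h(F_b)/w_1)$, where the $F_b$ are the sections of $F$ over its first coordinate. Expressions of this type occur in the dimension of self-affine carpets [17] and in weighted topological entropy [8].

For $1\le p\le\infty$, let $h_{n,p}(\tau,\mathcal A)$ be the infimum of $h(F)$ over the $F$ that come within $\tau$ of every point of $T_n$ in the norm $(\sum w_i|x_i|^p)^{1/p}$, or $\max|x_i|$ if $p=\infty$. Since $w_M\ln\#F\le h(F)\le w_1\ln\#F$, under (2) this is, up to constants and changes of radius, the metric entropy of [9] divided by $n^d$.

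Throughout, $\varepsilon_j$ are independent random signs, $D_l=\{j:2^{l-1}<|j|\le2^l\}$ for $l\ge1$, and $C$ is a constant that may change from line to line. The supremum in (1) is measurable by Lemma 1 of [9]. We use two standard inequalities.

- (Lévy [13].) Independent symmetric vectors in a finite dimensional normed space satisfy $P(\max\|v_j\|>t)\le2P(\|\sum v_j\|>t)$.
- (Bounded differences [16].) If a function of independent variables changes by at most $c_j$ with its $j$th argument, then it exceeds its mean by $\tau$ with probability at most $\exp(-2\tau^2/\sum c_j^2)$.

## 2. Results and proofs

The first lemma compares the weighted entropy with $r_n=E\|S_n(\varepsilon)\|_{\mathcal A}$. Its first part uses an information bound in the manner of [21]. Its second adapts Littlestone's prediction algorithm [15, 20].

**LEMMA 1.** *For $\tau>0$, $0<\eta\le1$ and every integer $K\ge2$,*

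$$r_n\le\tau+\sqrt{m_n}+\sqrt{8h_{n,1}(\tau,\mathcal A)},\tag{7}$$

$$h_{n,\infty}(1/K,\mathcal A)\le\eta+2Kr_n\ln(K/\eta).\tag{8}$$

PROOF. Let $F\subset[0,1]^M$ be finite, and let $\xi\in F$ maximize $Z_b=\sum w_i\varepsilon_ib_i$ over $b\in F$. Put $\iota_i=\ln2-H(\varepsilon_i\mid\varepsilon_{<i},\xi_{\le i})$. Since $\ln 2$ minus the entropy of a sign of mean $m$ is at least $m^2/2$,

$$\iota_i\ge\ln2-H(\varepsilon_i\mid\xi_i)\ge\tfrac12E\big(E(\varepsilon_i\mid\xi_i)\big)^2\ge\tfrac12(E\varepsilon_i\xi_i)^2.$$

By the chain rule, for every $k$,

$$\sum_{i\le k}\iota_i\le k\ln2-H(\varepsilon_{\le k}\mid\xi_{\le k})\le H(\xi_{\le k})=\sum_{i\le k}H(\xi_i\mid\xi_{<i}).$$

As the $w_i$ decrease, summation by parts gives $\sum w_i\iota_i\le h(F)$. So $E\max_FZ_b\le\sqrt{2h(F)}$ by Cauchy–Schwarz. For a fixed $b^0\in F$,

$$\max_F|Z_b|\le|Z_{b^0}|+\max_F(Z_b-Z_{b^0})+\max_F(Z_{b^0}-Z_b).$$

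Hence $E\max_F|Z_b|\le\sqrt{m_n}+\sqrt{8h(F)}$, and (7) follows.

For (8), divide $[0,1]$ into consecutive intervals $J_1,\dots,J_K$ of length $1/K$. For nonempty $V\subset T_n$, put

$$\rho_i(V)=E\sup_{x\in V}\sum_{l\ge i}w_l\varepsilon_lx_l.$$

Then $\rho_1(T_n)\le r_n$, $\rho_{M+1}(V)=0$, and $\rho_{i+1}(V)\le\rho_i(V)$ by Jensen's inequality. Fix $i$ and let $V^k=\{x\in V:x_i\in J_k\}$. If $V^k$ and $V^{k'}$ are nonempty and $k'\ge k+2$, conditioning on $\varepsilon_i$ gives

$$\rho_i(V)\ge\tfrac12\big(\rho_{i+1}(V^k)+\rho_{i+1}(V^{k'})\big)+w_i/2K.$$

Thus there is $k_0=k_0(i,V)\in\{1,\dots,K-1\}$ such that

$$\rho_{i+1}(V^k)\le\rho_i(V)-w_i/2K\quad\text{whenever }V^k\ne\emptyset,\ k\notin\{k_0,k_0+1\}.\tag{9}$$

Encode each $x\in T_n$ as follows, starting from $V_1=T_n$. At step $i$, let $x_i\in J_k$ and $k_0=k_0(i,V_i)$.

- If $k\in\{k_0,k_0+1\}$, set $s_i=0$, $b_i=k_0/K$ and $V_{i+1}=V_i$.
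- Otherwise set $s_i=k$, $b_i=k/K$ and $V_{i+1}=V_i^k$.

Always $x\in V_i$ and $|x_i-b_i|\le1/K$. The strings $s_{\le i}$ and $b_{\le i}$ determine each other. By (9), $\sum w_i1\{s_i\ne0\}\le2Kr_n$.

Let $F$ be the set of all the resulting vectors $b$, and give it any probability law. Comparing the law of $s_i$ with the law proportional to $(1,\eta/K,\dots,\eta/K)$ yields

$$H(b_i\mid b_{<i})\le H(s_i)\le\ln(1+\eta)+P(s_i\ne0)\ln(K/\eta).$$

Multiply by $w_i$ and sum to get (8). □

**THEOREM 1.** *If $m_n\to0$, the following are equivalent:*

(i) *$\|S_n(X)\|_{\mathcal A}\to0$ in probability (or in $L^1$);*

(ii) *$h_{n,p}(\tau,\mathcal A)\to0$ for all $\tau>0$, for some $p\in[1,\infty]$;*

(iii) *$h_{n,p}(\tau,\mathcal A)\to0$ for all $\tau>0$, for every $p\in[1,\infty]$.*

PROOF. The bounds $\|S_n(X)\|_{\mathcal A}\le\sum w_{nj}|X_j|$ give uniform integrability, so the two forms of (i) agree. As in [9], symmetrization, Jensen's inequality and contraction give, for every $L$,

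$$\tfrac12r_nE|X|\le E\|S_n(X)\|_{\mathcal A}\le2Lr_n+2E|X|1\{|X|>L\}.$$

Hence (i) is equivalent to $r_n\to0$. Now use Lemma 1 and $h_{n,1}\le h_{n,p}\le h_{n,\infty}$. □

**REMARK 1.** Here are two sets of patterns $T\subset\{0,1\}^M$ which show that the classical criteria fail. They are realized by one class $\mathcal A$ and one sequence $\lambda_n$ if their parameter grows slowly with $n$ and the $\lambda_n$ have disjoint finite supports, with at most one point in each cell.

(a) Take $m$ cells of mass $1/2m$ and $m^2$ cells of mass $1/2m^2$. Let $T$ consist of all patterns supported by the first group. Let $T'$ consist of the patterns supported by the second group that are constant on each of $m$ blocks of $m$ cells. These sets are isometric for every $p$. Yet their Rademacher averages are at least $1/4$ and at most $m^{-1/2}$, respectively.

(b) Take $L$ groups of cells, with mass $1/L$ spread evenly over each. Let $P_0$ be a singleton. Given the set $P_{l-1}$ of patterns allowed on the first $l-1$ groups, index the cells of group $l$ by $y\in\{0,1\}^{P_{l-1}}$. Allow $x\in P_{l-1}$ to be continued by any subset of $\{y:y(x)=1\}$. Greedy choice shows that $T=P_L$ has Rademacher average at least $1/4$. But a shattered set with $s$ cells in earlier groups contains at most a proportion $2^{-2^s}$ of group $l$. So every shattered set has mass less than $1/L$.

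From now on $\lambda_n=\mu$ is atomless, so that $m_n\to0$. We say that *the strong law holds for $(\mu,X)$* if $\|S_n(X)\|_{\mathcal A}\to0$ a.s. for every class $\mathcal A$ satisfying the conditions of Theorem 1. The class $\{Q\}$ is one of these.

The following fact will be used twice. Let $I$ be a cell of order $n$ containing a point $x$ with $|x|>a$, where $0<a<1$, and let $m\le n$. If $I_{mj}$ meets $I$, then $|j-mx|\le2$. Consequently,

$$\begin{gathered}I\text{ meets at most }2^d\text{ cells of order }m,\text{ and for each }j,\\ I\text{ meets }I_{mj}\text{ for at most }5/a\text{ values of }m\le n.\end{gathered}\tag{10}$$

**THEOREM 2.** *The following are equivalent:*

(i) *the strong law holds for $(\mu,X)$ for every bounded centered $X$;*

(ii) *$S_n(\varepsilon,Q)\to0$ a.s.;*

(iii) *for every $\eta>0$, $\ \sum_jw_{nj}1\{w_{nj}>\eta/\ln n\}\to0$.*

PROOF. Assume (iii) and $|X|\le1$. Given $\tau>0$, take $\eta=\tau^2/4$ and delete from (1) the terms with $w_{nj}>\eta/\ln n$. This changes $\|S_n(X)\|_{\mathcal A}$ by $o(1)$, uniformly. The remaining supremum has mean $o(1)$ by Theorem 1, and its weights satisfy $\sum w_{nj}^2\le\eta/\ln n$. It therefore exceeds its mean by $\tau$ with probability at most $n^{-2}$. This proves (i), which contains (ii).

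Suppose (iii) fails. Then there are $\eta,a\in(0,1)$ such that, for infinitely many $n$, the cells of order $n$ that lie in $\{|x|>a\}$ and have mass above $\eta/\ln n$ carry total mass at least $\eta$. Take $\lfloor2^{-d-1}\ln n\rfloor$ of these cells, or all of them if there are fewer. For large $n$, their union $B$ has $\mu(B)\ge\delta:=2^{-d-2}\eta$.

For $n/2\le m\le n$, let $J_m=\{j:I_{mj}\cap B\ne\emptyset\}$. By (10), $\#J_m\le\frac12\ln n$, and each $j$ lies in at most $C\ln n$ of these sets. So we can select at least $n/(C\ln^2n)$ values of $m$ whose sets $J_m$ are disjoint. For these $m$, the events $E_m=\{\varepsilon_j=1\text{ for all }j\in J_m\}$ are independent and have probability at least $n^{-1/2}$. Hence $\Lambda=\sum P(E_m)\to\infty$.

Let $E_m'=E_m\cap\{\sum_{j\notin J_m}w_{mj}\varepsilon_j\ge0\}$. Then $P(E_m')\ge P(E_m)/2$, and $S_m(\varepsilon,Q)\ge\delta$ on $E_m'$. By the second moment inequality,

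$$P\Big(\bigcup E'_m\Big)\ge\frac{(\Lambda/2)^2}{\Lambda^2+\Lambda}\to\frac14.$$

Thus (ii) fails. □

Truncation now reduces the strong law for $(\mu,X)$ to condition (iii) of Theorem 2 together with

$$\lim_{L\to\infty}\limsup_{n\to\infty}\sum_jw_{nj}|X_j|1\{|X_j|>L\}=0\quad\text{a.s.}\tag{11}$$

The key to (11) is that a bound on $N$ controls the whole sum of the $u_j>1/t$ over a dyadic shell. Summing over level sets would lose a logarithm.

**LEMMA 2.** *For every finite measure $\mu$ on $Q$, $l\ge1$ and $t>0$,*

$$\sum_{j\in D_l}u_j1\{u_j>1/t\}\le2^dN(t)/t.$$

PROOF. Assume $N(t)<\infty$. Call $j'$ a child of $j$ if $\lceil j'/2\rceil=j$ coordinatewise. The cell $I_{nj}$ is the union of the $I_{2n,j'}$ over the $2^d$ children of $j$. So $u_j$ is at most the sum of their $u_{j'}$. Children of points of $D_k$ lie in $D_{k+1}$.

Sum this inequality over $W=\{j\in\bigcup_{k\ge l}D_k:u_j>1/t\}$. Each child either belongs to $W\setminus D_l$ or has $u_{j'}\le1/t$. Therefore

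$$\sum_Wu_j\le\sum_{W\setminus D_l}u_j+2^d\,\#W/t.\qquad\square$$

Let $\Phi(t)=tR(t)$, where $R:[0,\infty)\to[e,\infty)$ is nondecreasing and

$$R(t\,k(t))\le CR(t)\quad(t\ge e),\qquad k(t)=2+\frac{\ln t}{\ln R(t)}.\tag{12}$$

Up to equivalence at infinity, this includes $t^p(\ln t)^b$ for $p>1$, $b\in\mathbb R$, and for $p=1$, $b\ge0$. Since $k\ge2$, the function $R$ is doubling. So $\Phi(t)\le Ct^q$ for $t\ge1$ and some $q\ge1$.

**LEMMA 3.** *Assume (4), (12) and $N(t)=O(\Phi(t))$. Then $m_n=O(n^{-1/q})$. Moreover, if $Z,Z_j\ge0$ are i.i.d. and $E\Phi(Z)<\infty$, then*

$$\limsup_n\sum_jw_{nj}Z_j\le(1+c)E\Phi(Z)\quad\text{a.s.}$$

PROOF. The part of $\mu$ on $(0,a]^d$ has cell masses at most $cn^{-d}$. By Kolmogorov's law it contributes at most $cEZ$ to the upper limit. Remove this part, which can only decrease $N$. Now $w_{nj}=0$ unless $an<|j|\le n$. Also $N(t)\le C\Phi(t)$ for all $t$, since $N(t)=0$ for $t\le1$.

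Let $I$ be a cell of order $n$ and mass $w>0$. By (10), for each $m\le n$ some cell of order $m$ that meets $I$ has mass at least $2^{-d}w$, and these cells have at least $an/5$ different indices. So $an/5\le N(2^{d+1}/w)\le Cw^{-q}$. This proves the first claim.

Fix $K\ge1$ and put $\theta_n=K\ln n$. Call $j$ *moderate* at time $n$ if $\theta_nw_{nj}Z_j\le\ln R(Z_j)$. Let $y_{nj}=w_{nj}Z_j$ for moderate $j$, and $y_{nj}=0$ otherwise. From $e^x\le1+xe^x$ we get $Ee^{\theta_ny_{nj}}\le1+\theta_nw_{nj}E\Phi(Z)$. Hence

$$P\Big(\sum_jy_{nj}>E\Phi(Z)+2/K\Big)\le n^{-2}.$$

It remains to show that the other terms have a sum that tends to zero a.s.

Put $\beta=1/2q$ and $t(z)=(K/\beta)\,z\,k(z)$. If $n$ is large and $j$ is not moderate, then $Z_j>1/(\theta_nm_n)\ge n^\beta\ge e$. Therefore $\ln n\le\beta^{-1}\ln Z_j$, and so $u_j\ge w_{nj}>1/t(Z_j)$.

Since $\sum_jP(u_jZ_j>1)=EN(Z)<\infty$, a.s. only finitely many $j$ have $u_jZ_j>1$. So, for large $n$, the terms in question add up to at most $\sum_{an<|j|\le n}Y_j$, where

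$$Y_j=u_jZ_j\,1\{Z_j\ge e\vee|j|^\beta,\ \ 1/t(Z_j)<u_j\le1/Z_j\}.$$

This range of $j$ meets boundedly many shells. It is thus enough to prove that $V_l=\sum_{D_l}Y_j\to0$ a.s.

By (12) and doubling, $R(2t(z))\le CR(z)$ for $z\ge e$. Lemma 2 then gives

$$EV_l\le2^dE\Big[Z\,\frac{N(t(Z))}{t(Z)};\,Z\ge e\vee2^{(l-1)\beta}\Big]\le CE\big[\Phi(Z);\,Z\ge2^{(l-1)\beta}\big]\to0.$$

Next, for $z\ge e$, group the $j$ with $1/t(z)<u_j\le1/z$ according to $2^{-i-1}<u_jz\le2^{-i}$, $i\ge0$. Only groups with $2^iz<t(z)$ occur, and such a group has at most $N(2^{i+1}z)\le C2^i\Phi(z)$ members. Therefore

$$\sum_l\operatorname{Var}V_l\le\sum_jEY_j^2\le CE\Phi(Z)\sum_{i\ge0}2^{-i}<\infty.$$

So $V_l\to0$ a.s. Finally let $K\to\infty$. □

**THEOREM 3.** *Assume (4) and (12). The following are equivalent:*

(i) *the strong law holds for $(\mu,X)$ for every centered $X$ with $E\Phi(|X|)<\infty$;*

(ii) *$S_n(X,Q)\to0$ a.s. for every such $X$;*

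(iii) *$N(t)=O(\Phi(t))$ as $t\to\infty$.*

*The implication (ii) ⇒ (iii) does not need (4). If (4) holds, $N(t)\asymp\Phi(t)$ and $Q\in\mathcal A$, then $\|S_n(X)\|_{\mathcal A}\to0$ a.s. if and only if $E\Phi(|X|)<\infty$ and $\mathcal A$ satisfies the entropy condition of Theorem 1.*

PROOF. Under (iii), Lemma 3 gives condition (iii) of Theorem 2. Applied to $Z=|X|1\{|X|>L\}$, it also gives (11). So (i) holds, and (i) implies (ii).

Suppose $X$ is symmetric and $S_n(X,Q)\to0$ a.s. Choose $t_0$ with $P(\sup_n|S_n(X,Q)|>t_0)<1/2$. Apply Lévy's inequality to the vectors $(w_{nj}X_j)_{n\le n_0}$ in the maximum norm, and let $n_0\to\infty$. This gives $P(\sup_ju_j|X_j|>t_0)<1$. By independence,

$$EN(|X|/t_0)=\sum_jP(u_j|X_j|>t_0)<\infty.\tag{13}$$

If (iii) fails, doubling allows us to choose $1\le t_1<t_2<\cdots$ with $N(t_i)\ge4^i\Phi(it_i)$. Let $X$ be symmetric, with $P(|X|=it_i)=2^{-i}/\Phi(it_i)$ and the remaining mass at $0$. Then $E\Phi(|X|)=1$, but (13) fails for every $t_0$. So (ii) fails.

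For the last assertion, only the necessity of the moment condition is left. Apply (13) to $X-X'$, where $X'$ is an independent copy of $X$. By doubling, $E\Phi(|X-X'|)<\infty$, and hence $E\Phi(|X|)<\infty$. □

For $\Phi(t)\asymp t$ the criterion has a geometric form.

**THEOREM 4.** *Condition (3) holds for some finite $\sigma$ if and only if $N(t)=O(t)$. It is necessary in order that $S_n(X,Q)\to0$ a.s. for every integrable centered $X$. Under (4), it is necessary and sufficient for the strong law to hold for $(\mu,X)$ for every such $X$.*

PROOF. By Theorem 3 with $R\equiv e$, only the first sentence needs proof.

Suppose $N(t)=O(t)$. Letting $t\to\infty$ in Lemma 2 gives $\sup_l\sum_{D_l}u_j<\infty$. So the measures

$$\sigma_L=\frac1{L\ln2}\sum_{|j|\le2^L}u_j\,\delta_{j/|j|}$$

have a finite weak limit point $\sigma$ on the closure of $\Sigma$.

Let $\phi\ge0$ be continuous, with compact support in $\{0<|x|\le2\}$, and put $\tilde\phi(\theta)=\int_0^\infty\phi(r\theta)\,dr/r$. With $n=\lfloor t\rfloor$,

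$$\sum_ju_j\phi(j/t)\ge\int\phi(\lceil nx\rceil/t)\,\mu(dx)\to\int\phi\,d\mu\qquad(t\to\infty).$$

Integrate against $dt/t$ over $[1,2^{L-1}]$, where only indices with $|j|\le2^L$ contribute. The integral of the left side is at most $L\ln2\int\tilde\phi\,d\sigma_L$. Hence $\int\phi\,d\mu\le\int\tilde\phi\,d\sigma$. As $\mu$ is carried by $Q$, we may restrict $\sigma$ to $\Sigma$, and (3) follows.

Conversely, assume (3). Dilation invariance gives

$$u_j\le\nu_\sigma(C_j)\le2\sigma(\Sigma)/|j|,\qquad|j|\ge2.\tag{14}$$

For $l\ge0$, let $\mathcal P_l$ be the partition of $\Sigma$ induced by the cells of order $2^l$. The boxes

$$\{r\theta:\theta\in P,\ m<r\le m+1\},\qquad P\in\mathcal P_l,\quad2^l\le m<2^{l+1},$$

with $m$ an integer, partition $\{x\in(0,\infty)^d:|x|>1\}$. Each box has diameter at most $3$, so it meets boundedly many $C_j$. Each $C_j$ with $|j|\ge2$ meets only boxes with $m=|j|-1$, and its radial projection has diameter at most $2/m$. So it meets boundedly many boxes. It therefore suffices to show that $O(t)$ boxes have $\nu_\sigma$-mass above $1/t$.

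A box over $P\in\mathcal P_l$ has mass at most $2^{-l}\sigma(P)$. Put $y_l(\theta)=2^l/\sigma(P)$ for $\theta\in P\in\mathcal P_l$. The partitions are nested, so $y_{l+1}\ge2y_l$. The number of boxes in question is thus at most

$$\sum_l2^l\,\#\{P\in\mathcal P_l:2^{-l}\sigma(P)>1/t\}=\int\sum_ly_l1\{y_l<t\}\,d\sigma\le2t\,\sigma(\Sigma).\qquad\square$$

**COROLLARY 1.** *Let $\mu$ have a density $f$ that is bounded near the origin. The strong law holds for $(\mu,X)$ for all integrable centered $X$ if and only if*

$$\int_\Sigma\operatorname*{ess\,sup}_{0<r\le1}\,r^df(r\theta)\,d\theta<\infty,$$

*where $d\theta$ is surface measure on $\Sigma$ (a point mass if $d=1$).*

PROOF. We have $dx=r^{d-1}dr\,d\theta$, and in (3) the singular part of $\sigma$ may be discarded. □

Thus, among measures satisfying (4), the upper bound in (2) is necessary when $d=1$, but not when $d\ge2$. We now drop (4). The nested intervals in the next proof are the familiar device behind sweeping out for lacunary sequences; see [1].

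**THEOREM 5.** *For an integrable centered $X$, the following are equivalent:*

(i) *$E|X|\ln\ln(e^e+|X|)<\infty$;*

(ii) *the strong law holds for $(\mu,X)$ for every $\mu$ satisfying (3);*

(iii) *$S_n(X,Q)\to0$ a.s. whenever $\mu$ has a density $f$ with $|x|^df(x)$ bounded.*

PROOF. Clearly (ii) implies (iii).

*Proof that (i) implies (ii).* By (14), the cell of order $n$ containing $x$ has mass at most $C/(n|x|)$. So condition (iii) of Theorem 2 holds. For (11), it is enough to show that if $Z,Z_j\ge0$ are i.i.d. and satisfy the moment condition (i), then

$$\limsup_n\sum_jw_{nj}Z_j\le2EZ\quad\text{a.s.}\tag{15}$$

Any finite set of indices can be ignored, because $m_n\to0$.

Call $j\in D_l$ *large* if $u_jZ_j>l^{-4}$. By (14), this forces $l^4\le g(Z_j)$, where $g(z)=C\ln^4(e+z)$ and $C\ge1$. Since $N(t)\le Ct$ by Theorem 4,

$$E\sum_{j\text{ large}}\min(u_jZ_j,1)\le E\Big[N(Z)+\sum_{0\le i\le\log_2g(Z)}2^{-i}N(2^{i+1}Z)\Big]\le CE\big[Z(1+\ln g(Z))\big]<\infty.$$

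So $\sum_{j\text{ large}}u_jZ_j<\infty$ a.s. By dominated convergence, the large terms contribute nothing to (15). Also, a.s. $Z_j\le|j|^d$ for all but finitely many $j$. We may therefore replace $Z_j$, $j\in D_l$, by

$$Y_j=Z_j1\{u_jZ_j\le l^{-4},\ Z_j\le|j|^d\}.$$

For fixed $x$, the point $\lceil nx\rceil$ is coordinatewise nondecreasing in $n$. So it makes at most $d2^l$ moves from positions with $|j|\le2^l$. Integrating over $x$ shows that the sequence $n\mapsto(w_{nj})_{j\in D_l}$ has total variation at most $2d2^l$ in $\ell^1$. Hence there is a set $G_l$ of at most $e^{Cl}$ integers such that every $n$ has an $n'\in G_l$ with

$$\sum_{j\in D_l}|w_{nj}-w_{n'j}|\le2^{-l(d+1)}.$$

We have $0\le l^4w_{n'j}Y_j\le1$, and $e^x\le1+2x$ on $[0,1]$. Therefore

$$P\Big(\sum_{D_l}w_{n'j}Y_j>2EZ\sum_{D_l}w_{n'j}+l^{-2}\Big)\le e^{-l^2}.$$

By Borel–Cantelli, a.s. for all large $l$ and all $n$,

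$$\sum_{D_l}w_{nj}Y_j\le2EZ\sum_{D_l}w_{nj}+l^{-2}+(1+2EZ)2^{-l}.$$

Sum over $l\ge l_0$, let $n\to\infty$, and then let $l_0\to\infty$. This gives (15).

*Proof that (iii) implies (i).* Suppose (i) fails. Changing sign if necessary, assume that it fails for $X^+$. For $b\ge1$, put

$$B_b=\{j:2^b<\ln|j|\le2^{b+1}\},\qquad k_b=\lceil2^{b/2}\rceil.$$

Call $j\in\bigcup B_b$ *exceptional* if $X_j>|j|^d(\ln|j|)^{-1/4}$. The expected number of exceptional points in $B_b$ is at most $2^{(b+1)/4}EX^+$. By Markov's inequality and Borel–Cantelli,

$$\text{a.s., for all large }b,\ B_b\text{ has at most }k_b\text{ exceptional points.}\tag{16}$$

For large $z$, the value $X_j=z$ makes $j$ exceptional whenever $z\le|j|^d<z(d^{-1}\ln z)^{1/4}$. The sum of $z|j|^{-d}$ over these $j$ is at least $C^{-1}z\ln\ln z$. So the independent variables $\min(X_j|j|^{-d},1)1\{j\text{ exceptional}\}$ have expectations with infinite sum, and

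$$\sum_{j\text{ exceptional}}X_j|j|^{-d}=\infty\quad\text{a.s.}\tag{17}$$

We next construct a set of small measure, a translate of which captures any configuration allowed by (16). Let $b_0\le b_1$, with $b_0$ large. Form a list of slots $i=1,\dots,i_1$: first $k_{b_0}$ slots of type $b_0$, then $k_{b_0+1}$ of type $b_0+1$, and so on up to type $b_1$. Let $b(i)$ be the type of slot $i$. Put $\ell_0=1/2$, $\ell_i=8^{-b(i)}\ell_{i-1}$, and

$$F=\bigcup_i\big\{s\in[0,2^{b(i)+1}]:\operatorname{dist}(s,\ell_{i-1}\mathbb Z)\le2\ell_i\big\}.$$

The length of $F$ is at most $C\sum_{b\ge b_0}k_b4^{-b}\le C2^{-b_0}$. Also $\ln(1/\ell_i)\le Cb(i)2^{b(i)/2}$. So, as $b_0$ is large,

$$0\le\ln|j|-\ln|y|\le2\exp(-2^{b(i)})\le\ell_i\qquad(j\in B_{b(i)},\ y\in C_j).$$

Let $J\subset\bigcup_{b_0\le b\le b_1}B_b$ have at most $k_b$ points in each $B_b$. Assign its points to distinct slots of the matching types, and start with $\Delta_0=[0,1]$. Suppose $\Delta_{i-1}$ is a closed interval of length $2\ell_{i-1}$. If slot $i$ holds $j$, choose $t_i$ in the middle half of $\Delta_{i-1}$ with $\ln|j|-t_i\in\ell_{i-1}\mathbb Z$. If the slot is empty, let $t_i$ be the midpoint. Put $\Delta_i=[t_i-\ell_i,t_i+\ell_i]\subset\Delta_{i-1}$. Then

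$$\ln|y|-t\in F\qquad\text{for all }t\in\Delta_{i_1},\ y\in C_j,\ j\in J.\tag{18}$$

For $s=1,2,\dots$, use (16) and (17) to choose a large $b_0\ge s$, and then $b_1$, with the following property. With probability at least $3/4$, the set $J_s$ of exceptional points in $\bigcup_{b_0\le b\le b_1}B_b$ has at most $k_b$ points in each $B_b$ and satisfies $\sum_{J_s}X_j|j|^{-d}\ge s$. We also take $b_0$ so large that each of these indices is exceptional with probability at most $1/2$.

Let $F_s$ be the corresponding set $F$. Choose an integer $n_s\ge\exp(2^{b_1+1})$ so large that every interval of length $2\ell_{i_1}$ in $[0,1]$ contains $\ln(n/n_s)$ for some integer $n$. Define

$$G=\bigcup_s\{x\in Q:\ln|n_sx|\in F_s\},\qquad\mu(dx)=\gamma\,1_G(x)|x|^{-d}dx.$$

The integral of $|x|^{-d}$ over $G$ is positive and at most $C\sum2^{-s}$. So $\gamma$ can be chosen to make $\mu$ a probability measure.

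On the event just described, (18) gives an integer $n=n(J_s)\ge n_s$ with $I_{nj}\subset G$ for all $j\in J_s$. For these $j$ we have $w_{nj}\ge\gamma|j|^{-d}$, and hence $\sum_jw_{nj}X_j^+\ge\gamma s$. Put $n(J_s)=n_s$ if $J_s$ violates the bounds $k_b$.

The integer $n$ depends only on $J_s$, and $E(X_j^-\mid J_s)\le2EX^-$ for every $j$. So $\sum_jw_{nj}X_j^-\le8EX^-$ with probability at least $3/4$. Consequently,

$$P\Big(\sup_{n\ge n_s}S_n(X,Q)\ge\gamma s-8EX^-\Big)\ge\tfrac12\qquad\text{for every }s,$$

and (iii) fails. □

**REMARK 2.** (i) If $\mathcal A$ is totally bounded for the distance $\mu(A\triangle B)$, then $h_{n,1}(\tau,\mathcal A)\le C_\tau m_n\to0$. So Theorems 2–5 apply to the classes in Corollary 3 of [9].

(ii) Every mixture of length measures on radial segments $\{r\theta:\frac12\le r\le1\}$ satisfies (3) and (4), however singular the mixing measure on $\Sigma$ may be. A first moment suffices for all of them.

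(iii) Suppose the support $K\subset[0,1]^d$ of $\mu$ avoids the origin, and $x\mapsto x/|x|$ is bi-Lipschitz on $K$. Suppose also that balls of radius $r\le1$ centered in $K$ have mass $\asymp r^\alpha$, where $\alpha>0$. Then $O(n^\alpha)$ cells of order $n$ have positive mass, each of them $O(n^{-\alpha})$, and $\asymp n^\alpha$ of them have mass $\asymp n^{-\alpha}$. Each $C_j$ meets boundedly many of the sets $nK$. Hence $N(t)\asymp t^{1+1/\alpha}$.

By Theorem 3, the exact condition for the strong law is then $E|X|^{1+1/\alpha}<\infty$, so Pruitt's exponent [19] is attained. It equals $d/(d-1)$ for a sphere about the origin when $d\ge2$, and $2$ for a nonradial segment. For the top edge of the square and $\mathcal A=\{Q\}$, this is the theorem of Hsu, Robbins and Erdős [11, 7].

(iv) If $d=1$ and (4) holds, then $N(t)=O(t^p)$ exactly when the distribution function of $\mu$ is Hölder of order $1/p$. One direction is the first claim of Lemma 3, and the other follows from $u_j\le\sup_{n\ge j}m_n$. For a single sum and $p>1$, the resulting sufficient condition is of a known kind [4, 6, 14].

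(v) By Theorem 5, some measures satisfy (3) and yet fail the strong law for an integrable $X$. Among the measures that satisfy (3) but not (4), we do not characterize those for which a first moment suffices.
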